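# The Price of Orthogonality in Subsampling for Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several subsampling methods search big data for a subset that resembles an orthogonal array (OA), because OAs are optimal designs for additive models. We determine how much of this optimality a data set of a given size can supply. Let $n$ points be chosen from $N$, with $p$ predictors at resolution $q$, where $p,q\to\infty$ and $p(q-1)/n\to\gamma\in(0,1)$. Write $N=q^{\alpha p}$. We prove that the best subsample removes exactly a fraction $\min(\alpha,1)^2$ of the OA discrepancy of a uniform random design. To first order in $\gamma$, the same law governs the minimax risk over all selection rules and estimators. For every $\gamma$, the risk improves on the random-design value if and only if $\alpha>0$, and it reaches the OA value if and only if $\alpha\ge1$. The lower bounds allow dependent predictors and response-adaptive selection. The two impossibility statements also hold for nonparametric additive models with analytic components.

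## 1 Introduction

When a data set is too large to label or to fit, it is natural to treat the choice of a subsample as a problem of experimental design. Wang, Yang and Stufken (2019) did this with $D$-optimality. Later methods aim at an OA, whose optimality for main effects goes back to Cheng (1980). They include orthogonal subsampling for linear regression (Wang et al., 2021), balanced subsampling for categorical predictors (Wang, 2022), and independence-encouraging subsampling (IES) for additive models (Zhang et al., 2023).

An experimenter may run any OA, whereas a subsample must consist of observed points, and these generally contain no OA (Lin and Stufken, 2025). Zhang et al. (2023) showed that the optimal IES subsample approaches an OA when $p$ is fixed and the data fill all $q^p$ cells of the predictor grid. This requirement is exponential in $p$, although additive models are used to avoid exponential dependence on $p$. We ask what can be achieved with less data.

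The question matters most when the number of parameters is a fraction $\gamma>0$ of $n$. Independent uniform points then have $1/(1-\gamma)$ times the risk of an OA. Volume sampling guarantees this same factor (Avron and Boutsidis, 2013; Dereziński and Warmuth, 2018). Existing lower bounds do not tell us whether it can be improved. Those of Riquelme et al. (2017) compare a subsample with a perfectly orthogonal one and would give only the factor one here. The high-dimensional theory of Kolossov et al. (2023) treats rules that select points independently, which excludes a combinatorial search.

We obtain three results for $N=q^{\alpha p}$.

1. We find the asymptotic optimal value of the IES problem. The best subsample retains a fraction $1-\min(\alpha,1)^2$ of the discrepancy of a random design.
2. We prove the same law for the minimax risk to first order in $\gamma$. For every $\gamma$, we show that improvement begins at $\alpha=0$ and is complete only at $\alpha=1$. Thus a data set of polynomial size cannot improve on the factor $1/(1-\gamma)$, and OA efficiency requires $N\ge q^{(1-o(1))p}$.
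3. We prove both of these obstructions for an infinite-dimensional class of smooth components.

The main step shows that only entries recoverable from a short description of an array can contribute to its orthogonality. Recovering a structure from a small fingerprint is an idea of Kleitman and Winston (1982); see Kozma and Samotij (2023) for a related treatment of lower tails. The closest counting results concern exact OAs, Latin squares and Hadamard matrices (Kuperberg et al., 2017; Boyadzhiyska et al., 2020; Ferber et al., 2022). Here we must treat every degree of approximate orthogonality and locate the recoverable entries row by row.

Section 2 defines the minimax risk, and Section 3 recalls the IES criterion. Section 4 states the results, Section 5 describes the matching construction, and Section 6 discusses what remains open. All proofs are in the Supplementary Materials.

## 2 Minimax Risk of a Sampling Plan

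Consider the model
$$Y_i=\mu+\sum_{j=1}^p m_j(X_{ij})+\epsilon_i,\qquad i=1,\dots,N,$$
where $\int_0^1m_j=0$. The predictor vectors are i.i.d. with density $f$ on $[0,1]^p$. The errors are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the predictors.

A *selection rule* sees all the predictors and picks $n$ distinct observations, one at a time. It sees each response after picking the corresponding point, and it may use unlimited computation. For a class $\mathcal M$ of component functions, define
$$R_n(\mathcal M)=\inf_{\text{rule},\,\hat m}\ \sup_{\mu\in\mathbb R,\ m_j\in\mathcal M}\ \mathrm E\Big[\sum_{j=1}^p\int_0^1(\hat m_j-m_j)^2\ \Big|\ \mathbf X_1,\dots,\mathbf X_N\Big].$$

Let $\mathcal S_q$ be the class of centered functions that are constant on each interval $[a/q,(a+1)/q)$. The components then have $D=p(q-1)$ parameters in total. Least squares on an OA has risk $\sigma^2D/n$, and no $n$-point design has smaller minimax risk; see (S7). We therefore study
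$$\rho_n(\mathcal M)=\frac{R_n(\mathcal M)}{\sigma^2D/n}.$$

## 3 OAs and the IES Criterion

A subsample $\mathcal X^*=(x_{ij})$ has membership matrix $z_{ij}=\lfloor qx_{ij}\rfloor$. Let $n_j(a)$ count the level $a$ in column $j$, and let $n_{jj'}(a,a')$ count the pair $(a,a')$ in columns $j,j'$. The matrix is an OA$(n,p,q,2)$ if all these pair counts, for $j\ne j'$, equal $n/q^2$.

IES minimizes $L=\sum_{i<i'}\{\sum_j\mathbf 1(z_{ij}=z_{i'j})\}^2$. This criterion has the lower bound $L_0=n\{np(p+q-1)-p^2q^2\}/(2q^2)$, attained by OAs (Xu, 2003; Zhang et al., 2023). Expanding the squares gives
$$\Delta(\mathcal X^*):=2(L-L_0)=\sum_{j\ne j'}\sum_{a,a'}\Big\{n_{jj'}(a,a')-\frac n{q^2}\Big\}^2+\sum_{j,a}\Big\{n_j(a)-\frac nq\Big\}^2 .$$
For independent uniform points, $\mathrm E\Delta\sim np^2$ as $q\to\infty$.

## 4 Limits of Independence-Encouraging Subsampling

All limits are taken as $n\to\infty$, possibly along a subsequence, with $N\ge n$.

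**Assumption 1.** We have $p,q\to\infty$ and $D/n\to\gamma\in(0,1)$.

**Assumption 2.** We have $\sup f\le q^{o(p)}$ and $\log N/(p\log q)\to\alpha\in[0,\infty)$.

**Assumption 3.** We have $\inf f\ge q^{-o(p)}$ and $N\inf f\ge2n$, and an OA$(n,p,q,2)$ exists.

The density bounds permit strong dependence. For example, they hold if the conditional density of each predictor given the preceding ones lies between two positive constants. Assumption 3 is used only for constructions. The required OA exists when $q$ is a prime power, $q^k$ divides $n$, and $p\le(q^k-1)/(q-1)$ (Hedayat et al., 1999). Write $\bar\alpha=\min(\alpha,1)$.

### 4.1 The optimal value of the IES problem

**Theorem 1.** *Under Assumptions 1–3,*
$$\frac{\min_{\mathcal X^*}\Delta(\mathcal X^*)}{np^2}\longrightarrow1-\bar\alpha^2\quad\text{in probability},$$
*where the minimum is over all subsamples of size $n$. The lower bound needs only Assumptions 1 and 2.*

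A data set of size $q^{\alpha p}$ lets us prescribe about $\bar\alpha p$ entries of each selected row. Copying that many columns of an OA balances a fraction $\bar\alpha^2$ of the column pairs. Theorem 1 says that a search over all $\binom Nn$ subsamples does no better.

When $n=\lambda q^2$ and $p$ is proportional to $q$, even the weak requirement $\Delta=o(np^2)$ forces $N\ge n^{(1/2-o(1))p}$. In this regime the exponent $2/p$ in the sample-size assumption of Zhang et al. (2023) is therefore necessary.

### 4.2 Additive modeling on optimal subsamples

**Theorem 2.** *Let Assumptions 1 and 2 hold, write $\rho_n=\rho_n(\mathcal S_q)$, and fix $\varepsilon>0$. The following statements hold with probability tending to one.*

*(i) If $\alpha=0$, then $\rho_n\ge(1-\gamma)^{-1}-\varepsilon$. If $f\equiv1$ and $q^2=o(n)$, least squares on a simple random subsample has risk ratio at most $(1-\gamma)^{-1}+\varepsilon$.*

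*(ii) If $\alpha<1$, then $\rho_n\ge1+c$ for a constant $c>0$.*

*(iii) There is $\gamma_0>0$, depending only on $\varepsilon$, such that $\gamma\le\gamma_0$ implies*
$$\rho_n\ge1+(1-\bar\alpha^2-\varepsilon)\gamma .$$

*(iv) If $\alpha>0$ and Assumption 3 holds, then*
$$\rho_n\le1+(1-\bar\alpha^2)\frac{\gamma}{1-\gamma}+\varepsilon .$$

Parts (iii) and (iv) identify the risk ratio as $1+(1-\bar\alpha^2)\gamma+o(\gamma)$, where $\gamma\to0$ after $n\to\infty$. Parts (i), (ii) and (iv) give both thresholds for every $\gamma$.

Subsampling can still help when $f$ is far from uniform. However, when $\alpha=0$, its benefit is at most that of replacing the predictors by independent uniform ones.

### 4.3 Smooth component functions

For fixed $\tau,C_0>0$, let $\mathcal A$ be the class of analytic functions
$$m(x)=\sqrt2\sum_{k\ge1}(a_k\cos2\pi kx+b_k\sin2\pi kx),\qquad\sum_ke^{2\tau k}(a_k^2+b_k^2)\le C_0 .$$

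**Theorem 3.** *Let $q$ be odd, with $\tau q\ge\log n$ and $\tau q\sim\log n$, and let Assumptions 1 and 2 hold. If an OA$(n,p,q,2)$ exists, the minimax risk over all $n$-point designs tends to $\sigma^2\gamma$ and is asymptotically attained by an OA. For subsamples, $\alpha=0$ implies*
$$R_n(\mathcal A)\ge\frac{\sigma^2\gamma}{1-\gamma}-o_P(1),$$
*and $\alpha<1$ implies $R_n(\mathcal A)\ge(1+c)\sigma^2\gamma-o_P(1)$ for some $c>0$.*

Here $p\asymp n/\log n$, so even $N=\exp(n/\log n)$ falls under the case $\alpha=0$.

## 5 Construction of Subsamples

Suppose that $\alpha>0$. Fix an OA and a number $\beta\in(0,\bar\alpha)$, and put $s=\lfloor\beta p\rfloor$.

1. Keep observation $i$ with probability $\inf f/f(\mathbf X_i)$. The kept points are uniform.
2. Divide the original data into $n^9$ nearly equal batches, and assign $n^8$ batches to each row of the OA.
3. In each batch, take the first kept point whose first $s$ levels agree with the assigned row. Call it a *candidate* for that row.
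4. Select one candidate for each row.

The expected number of matches in a batch is $q^{(\alpha-\beta-o(1))p}$, which exceeds every power of $n$. Hence all batches succeed with probability tending to one. Given success, the last $p-s$ coordinates of the candidates are independent and uniform.

For Theorem 1 it suffices to take the first candidate for each row. For Theorem 2(iv), a determinant argument supplies the choice.

## 6 Discussion

We have determined how closely a subsample can approach an OA, and the data sizes at which the statistical benefit of orthogonality begins and becomes complete.

Three questions remain open. For fixed $\gamma$ and $0<\alpha<1$, Theorem 2 bounds the risk ratio without identifying its limit. Our smooth class is analytic, and finite smoothness would require an analysis of aliasing bias. Finally, the lower bounds apply to the greedy IES algorithm, but we do not know whether that algorithm attains them.

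## Supplementary Materials

### S1 Preliminaries

We write $\|\cdot\|$ for the Frobenius norm and $|\cdot|$ for Euclidean norm or cardinality. For an orthogonal projection $Q$, put $Q^\perp=I-Q$. A *$\delta$-weight* is a random variable equal to $1/\delta$ with probability $\delta$ and to zero otherwise. It has mean one and variance at most $1/\delta$.

Feige (2006, Theorem 1) proved that independent nonnegative variables with means at most one satisfy
$$P\Big(\sum V_i<\sum\mathrm EV_i+u\Big)\ge\min\{u/(1+u),1/13\},\qquad u>0.$$
Consequently, independent centered variables $V_i\ge-2$ satisfy
$$P\Big(\sum V_i<t/2\Big)\ge t/13,\qquad0<t\le1.\tag{S1}$$

### S2 Proof of Theorem 1

For the lower bound we may assume that $\alpha\le1$.

Suppose that, with probability bounded away from zero, some subsample has its membership matrix in a specified set. Condition on this event and choose such a matrix $z$. We call $z$ a *selected array*. In the next three lemmas, $\mathrm E$ refers to its conditional law.

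Put $w(a)=e_a-q^{-1}\mathbf1\in\mathbb R^q$. Let $W_j$ have rows $w(z_{ij})$, and let $W=(W_1,\dots,W_p)$. For a set $J$ of predictors, $W_J$ is the corresponding submatrix. An *entry* is a position $(i,j)$, and its *block* in $W$ is $w(z_{ij})$.

A *statistic* is a function of $z$. If it takes $v$ values, its *cost* is $\log v/(np\log q)$. It *decodes* a set of entries if it determines that set and the values of $z$ on it.

**Lemma S1.** *Fix $\eta\in(0,1)$. There is a statistic $T$ of cost at most $\eta$ that decodes a set $H$ with the following properties. Here $d_i$ counts the entries of $H$ in row $i$, and $W^H$ is $W$ with all blocks outside $H$ set to zero.*

*(a) If $T$ and a further statistic of cost $c$ decode $\mathcal E$, then $\mathrm E|\mathcal E\setminus H|\le cnp/\eta$.*

*(b) $\mathrm E\sum_id_i^2\le(\alpha^2+10\sqrt\eta+o(1))np^2$.*

*(c) If $V$ is determined by $T$ and $\|V\|^2\le np$, then $\mathrm E|\langle W-W^H,V\rangle|=o(np)$.*

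*Proof.* Choose $(T,H)$ to maximize $\mathrm E|H|/(np)-\operatorname{cost}(T)/\eta$. Comparison with a constant statistic bounds the cost, and maximality gives (a).

For (b), put $t=2\sqrt\eta$. Consider a value of $T$ for which at least $tn$ rows have $d_i>(\alpha+t)p$. Fix $\lceil tn\rceil$ of these rows. The unconditional probability that distinct data points match their decoded entries is at most
$$\{N\sup f\cdot q^{-(\alpha+t)p}\}^{\lceil tn\rceil}\le q^{-t^2np/2}=q^{-2\eta np}$$
for large $n$. There are at most $q^{\eta np}$ values of $T$. Hence, with conditional probability tending to one, $\sum d_i^2\le\{(\alpha+t)^2+t\}np^2$. This gives (b).

For (c), fix $t>0$ and give entry $(i,j)$ the list $\{a:|\langle w(a),V_{ij}\rangle|\ge t\}$. Its length is at most $|V_{ij}|^2/t^2$. By the arithmetic–geometric mean inequality, there are at most $(1+t^{-2})^{np}$ ways to specify a list member or "none" for every entry. Thus the set $\mathcal E$ of entries whose levels lie in their lists is decoded at extra cost $o(1)$.

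By (a), $\mathrm E|\mathcal E\setminus H|=o(np)$. Also,
$$|\langle W-W^H,V\rangle|\le tnp+(np\,|\mathcal E\setminus H|)^{1/2}.$$
Since $t$ is arbitrary, (c) follows. ∎

Fix $\eta,T,H$ as above. A *$k$-smoothing* $\Psi$ of $W$ replaces some blocks outside $H$ by averages of $k$ distinct vectors $w(a)$. A replaced block has squared norm at most $1/k$. All blocks have norm at most one and mutual inner products at least $-1/q$. For $k\ge2$, each block has at most $q^k$ possible values.

The next lemma shows that the entries outside $H$ contribute at least their full sampling variance.

**Lemma S2.** *For each $\varepsilon\in(0,1)$ there are $\nu\in(0,1)$ and $k$, depending only on $\varepsilon$ and $\eta$, with the following property.*

*For each $j$, let $G_j$ be a matrix with $n$ rows $g_{ij}$, of norm at most one and with mutual inner products at least $-1/q$. Let $Q_j$ be an orthogonal projection and $S_j$ a matrix. Suppose that all of these are determined by $T$ and one statistic of cost at most $\nu$, and that*
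$$\mathrm E\sum_j\|G_jQ_j^\perp\|^2\le\nu np,\qquad\|G_jQ_jG_j^\top\|^2=O(n)\quad\text{uniformly}.$$
*Then, for large $n$, there is a $k$-smoothing $\Psi$ with $\mathrm E\|\Psi-W^H\|^2\le\varepsilon np$ and*
$$\mathrm E\sum_j\|Q_j(G_j^\top W_j-S_j)\|^2\ge\mathrm E\sum_j\|Q_j(G_j^\top\Psi_j-S_j)\|^2+\mathrm E\sum_{(i,j)\notin H}|g_{ij}|^2-\varepsilon np .$$

*Proof.* Put $t=\varepsilon/10$ and $k=\lceil1/t\rceil$. Within a fixed column we suppress $j$, write $\psi_i$ for the blocks of $\Psi_j$, and put $\Gamma=GQG^\top$.

*Smoothing.* The function
$$\|Q(G^\top\Psi_j-S)\|^2-\sum_i\Gamma_{ii}|\psi_i|^2$$
is affine in each $\psi_i$, with gradient $2y_i$, where
$$y_i=\sum_{i'\ne i}\Gamma_{ii'}\psi_{i'}-(GQS)_i\in\mathbb R^q .$$
Start from $\Psi=W$. Suppose that an unreplaced entry outside $H$ has $k$ levels $a$ with $y_i(a)\le y_i(z_{ij})+t$. Replace its block by the average of those $w(a)$. This increases the function by at most $2t$.

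Continue until no such entry remains, and let $\mathcal U$ be the set of unreplaced entries outside $H$. Then $\|\Psi-W^H\|^2\le|\mathcal U|+np/k$. Since $\Gamma_{ii}=|g_{ij}|^2-|Q^\perp g_{ij}|^2$, the asserted inequality holds with $\varepsilon np$ replaced by
$$(2t+k^{-1}+q^{-1}+\nu)np+\mathrm E|\mathcal U|.$$
It remains to show that $\mathrm E|\mathcal U|\le tnp$ for a suitable $\nu\le t$.

*Decoding.* Let $\delta$ be small and put $\nu=\delta^3$. Call an entry *bad* if $|Q_j^\perp g_{ij}|^2>\delta$. By Markov's inequality, there are at most $\delta np$ bad entries, except with probability at most $\delta$. Fix $z$ with this property.

Give bad entries the weight $\xi=1$, and give all other entries independent $\delta$-weights. Using the final $\Psi$, define
$$\hat y_i=\sum_{i'\ne i}\xi_{i'}\Gamma_{ii'}\psi_{i'}-(GQS)_i .$$
If neither $(i,j)$ nor $(i',j)$ is bad, then $-2\delta\le\Gamma_{ii'}\le1$ for large $q$. Also, $-1/q\le\psi_{i'}(z_{ij})\le1$. Thus, for an entry that is not bad, $\hat y_i(z_{ij})-y_i(z_{ij})$ is a sum of independent centered variables bounded below by $-2$. By (S1), it is less than $t/2$ with probability at least $t/13$. This probability bound does not depend on $\delta$.

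Suppose that this event occurs and that $(i,j)\in\mathcal U$. Any level $a$ with $\hat y_i(a)\le\hat y_i(z_{ij})$ then satisfies
$$y_i(a)\le y_i(z_{ij})+t\qquad\text{or}\qquad|\hat y_i(a)-y_i(a)|>t/2 .$$
There are at most $k+4|\hat y_i-y_i|^2/t^2$ such levels. In each column,
$$\mathrm E_\xi\sum_i|\hat y_i-y_i|^2\le\|\Gamma\|^2/\delta=O(n).$$

Give each entry the list of the $\lceil\log q\rceil$ levels with smallest $\hat y_i$, breaking ties by a fixed rule. By Markov's inequality, the expected number of entries of $\mathcal U$ whose levels lie in their lists is at least
$$(t/13)(|\mathcal U|-\delta np)-o(np).$$
With probability $1-o(1)$, at most $3\delta np$ weights are nonzero. For each $z$ we can therefore fix weights that satisfy both bounds.

Now record the statistic in the hypothesis, the weights, the blocks of $\Psi$ with nonzero weight, and the list positions of the captured entries. This costs at most $\nu+3k\delta+o(1)$ and, together with $T$, decodes those entries. For the exceptional $z$, record nothing. Lemma S1(a) gives
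$$\frac t{13}\big(\mathrm E|\mathcal U|-2\delta np\big)\le\frac{\delta^3+3k\delta+o(1)}{\eta}\,np .$$
A sufficiently small $\delta$, depending only on $t$ and $\eta$, completes the proof. ∎

We now apply Lemma S2 to each factor of $W^\top W$ in turn. The general target $S$ below will be needed for Theorem 2(iii).

**Lemma S3.** *For each $\varepsilon>0$ there is $\nu_0>0$, depending only on $\varepsilon$, with the following property. Suppose that, uniformly over the values of a selected array:*

*(a) $W=W'+W''$, where $\|W'\|_{\rm op}^2=O(p)$ and $\|W''\|^2\le\nu_0np$;*

*(b) $S$ is a symmetric matrix-valued statistic of cost at most $\nu_0$, and $\|W^\top W-S\|^2=O(np^2)$.*

*Then $\mathrm E\|W^\top W-S\|^2\ge(1-\alpha^2-\varepsilon)np^2$ for large $n$.*

*Proof.* It suffices to obtain an error that is an absolute multiple of $\varepsilon$. Take $\eta=\varepsilon^2$. Let $(\nu_2,k_2)$ be given by Lemma S2 for the tolerance $\varepsilon$. Let $(\nu_1,k_1)$ be given by it for the tolerance $\varepsilon_1=\varepsilon\nu_2/4$.

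Divide the predictors into $b$ nearly equal *coarse groups* $J$, where $2/b\le\min(\varepsilon,\nu_1/2)$. Divide each of these into $b'$ nearly equal *fine groups* $K$, where $2k_1/b'\le\nu_2/3$. Put $\delta=\nu_2/10$, and take $\nu_0$ sufficiently small in terms of these constants. Finally, take a large constant $\Lambda$. Only $\Lambda$ may depend on $\gamma$ and on the implied constants in (a) and (b).

By (a), any projections $P_J$ of rank $O(n/\Lambda)$ satisfy
$$\sum_J\|W_JP_J\|^2\le2\nu_0np+O(np/\Lambda)\le3\nu_0np.\tag{S2}$$
The same bound holds for the fine partition.

Let $\Pi_J$ be the spectral projection of $S_{JJ}$ for the interval $[-\Lambda p,\Lambda p]$. Since $\operatorname{tr}W_J^\top W_J\le np$, condition (b) and Weyl's inequality give $\operatorname{rank}\Pi_J^\perp=O(n/\Lambda)$. Thus (S2) applies to $\Pi_J^\perp$. Moreover,
$$\|\Pi_JW_J^\top W_J\Pi_J\|\le\|W^\top W-S\|+\Lambda p\sqrt{pq}=O(p\sqrt n).$$

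*Step 1: the first factor.* For each $J$, apply Lemma S2 with tolerance $\varepsilon_1$ and
$$G_j=|J|^{-1/2}W_J,\qquad Q_j=\Pi_J,\qquad S_j=|J|^{-1/2}S_{Jj}\qquad(j\notin J).$$
Use $G_j=0$ and $S_j=0$ for $j\in J$. These matrices are determined by $S$ and the columns in $J$, at cost at most $\nu_0+2/b\le\nu_1$. By (S2), $\sum_j\|G_jQ_j^\perp\|^2\le6b\nu_0np\le\nu_1np$.

Call the resulting smoothing $\Psi^J$. Multiplying by $|J|$ and summing over $J$ gives
$$\mathrm E\|W^\top W-S\|^2\ge\mathrm E\mathcal R+\mathrm E\sum_ip(p-d_i)-3\varepsilon np^2,\tag{S3}$$
where
$$\mathcal R=\sum_J\sum_{K\not\subset J}\|\Pi_J(W_J^\top\Psi^J_K-S_{JK})\|^2 .$$
The error includes the omitted pairs within a coarse group, which account for at most $2np^2/b$.

*Step 2: removing the projections.* Let $\Xi$ be an $n\times n$ diagonal matrix of independent $\delta$-weights. By (S2),
$$\mathrm E_\Xi\sum_J\|\Pi_J^\perp W_J^\top(I-\Xi)\Psi^J\|^2\le3\nu_0np^2/\delta\le\varepsilon np^2/3.$$
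For each $z$, Markov's inequality lets us fix $\Xi$ with at most $3\delta n$ nonzero weights and with this sum at most $\varepsilon np^2$. Put
$$S'_{JK}=\Pi_JS_{JK}+\Pi_J^\perp W_J^\top\Xi\Psi^J_K .$$
Then
$$\mathcal R\ge\sum_J\sum_{K\not\subset J}\|W_J^\top\Psi^J_K-S'_{JK}\|^2-\varepsilon np^2.\tag{S4}$$

*Step 3: the second factor.* Fix $K$. For $j\in J$ with $K\not\subset J$, put
$$G_j=|K|^{-1/2}\Psi^J_K,\qquad S_j=|K|^{-1/2}(S'_{jK})^\top .$$
Let $Q_j=Q_{JK}$ be the spectral projection of $(\Psi^J_K)^\top\Psi^J_K$ for $[0,\Lambda p]$. Use zero matrices for the remaining $j$. Then $\|G_jQ_jG_j^\top\|^2=O(n)$.

These matrices are determined by $S$, the rows sampled in Step 2, and the $b$ matrices $\Psi^J_K$. Their cost is at most
$$\nu_0+3\delta+2k_1/b'+o(1)\le\nu_2 .$$

To check the remaining hypothesis, let $P_K$ project onto the leading $\lfloor n/\Lambda\rfloor$ right singular directions of $W^H_K$. The matrix $V=(W^H_KP_K)_K$ is determined by $T$. Lemma S1(c) and (S2) yield
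$$\mathrm E\|V\|^2=\mathrm E\langle W^H,V\rangle=\mathrm E\sum_K\langle W_KP_K,V_K\rangle+o(np)\le2\sqrt{\nu_0}\,np .$$
Since $\operatorname{rank}Q_{JK}^\perp\le n/\Lambda$, we have
$$\|\Psi^J_KQ_{JK}^\perp\|^2\le2\|\Psi^J_K-W^H_K\|^2+2\|V_K\|^2 .$$
Consequently,
$$\sum_J|J|\sum_{K\not\subset J}\mathrm E\|\Psi^J_KQ_{JK}^\perp\|^2\le(2\varepsilon_1+4\sqrt{\nu_0})np^2\le\varepsilon\nu_2np^2 .$$
Thus the condition $\mathrm E\sum_j\|G_jQ_j^\perp\|^2\le\nu_2np$ fails only for groups $K$ of total size at most $\varepsilon p$.

Apply Lemma S2 with tolerance $\varepsilon$ to every other $K$, and discard the nonnegative residual term. The squared norm of row $i$ of $\Psi^J_K$ is at least $1-1/q$ times the number of its entries in $H$. Multiplying by $|K|$ and summing gives
$$\mathrm E\sum_J\sum_{K\not\subset J}\|W_J^\top\Psi^J_K-S'_{JK}\|^2\ge\mathrm E\sum_id_i(p-d_i)-4\varepsilon np^2.\tag{S5}$$

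Together, (S3)–(S5) show that
$$\mathrm E\|W^\top W-S\|^2\ge np^2-\mathrm E\sum_id_i^2-8\varepsilon np^2 .$$
Lemma S1(b) completes the proof. ∎

*Proof of Theorem 1.* Suppose that the lower bound fails. Along a subsequence there is then a selected array with $\Delta\le(1-\alpha^2-2\varepsilon)np^2$ for some $\varepsilon>0$.

Let $S$ be block diagonal with blocks $(n/q)(I-\mathbf1\mathbf1^\top/q)$. It has cost zero. Centering the rows and columns of a table cannot increase its norm, so $\|W^\top W-S\|^2\le\Delta$. In particular, $\|W^\top W\|^2=O(np^2)$.

The squared singular values of $W$ above $Cp$ therefore sum to $O(np/C)$. Truncating at a large constant $C$ verifies condition (a) of Lemma S3. That lemma gives a contradiction.

For the upper bound, take the first candidate for each row in Section 5. If $\alpha=0$, put $\beta=s=0$ and take $n$ kept points, which exist with probability tending to one.

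Tables involving only the first $s$ columns are exactly balanced. Every other table has a balanced mean and total variance at most $n$. Hence, given that the construction succeeds, $\mathrm E\Delta\le n(p^2-s^2)$. Combining this with the lower bound and Markov's inequality gives
$$P\{\Delta>(1-\bar\alpha^2+\varepsilon)np^2\}\le(\bar\alpha^2-\beta^2)/\varepsilon+o(1).$$
Let $\beta\to\bar\alpha$. ∎

### S3 Proof of Theorem 2

We treat step functions and trigonometric polynomials together, so that the results also apply to Theorem 3. Put $r=q-1$, and let $u:[0,1]\to\mathbb R^r$ satisfy
$$|u(x)|=1,\qquad\int u=0,\qquad\int uu^\top=I/r .$$
Suppose also that some matrix $B$ with $0\preceq B\preceq2I$ gives a kernel $\kappa(x,y)=u(x)^\top Bu(y)$ with
$$\kappa(x,x)=1,\qquad\kappa(x,y)\ge-2/r.\tag{S6}$$

For step functions, take $u(x)=\sqrt{q/r}\,w(\lfloor qx\rfloor)$ in the zero-sum subspace of $\mathbb R^q$, and take $B=I$.

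For trigonometric polynomials of degree $\ell=r/2$, take $u(x)=\ell^{-1/2}(\cos2\pi kx,\sin2\pi kx)_{k\le\ell}$. Let $B$ be diagonal with weights $2\{1-k/(\ell+1)\}$. Then (S6) follows from the nonnegativity of the Fejér kernel.

For a design $x\in[0,1]^{n\times p}$, let $U_j$ have rows $u(x_{ij})$, and define
$$\Phi=\sqrt{r/n}\,(U_1,\dots,U_p),\qquad M=\Phi^\top\Phi,\qquad A_\omega(x)=D^{-1}\operatorname{tr}(M+\omega I)^{-1}.$$
Note that $\operatorname{tr}M=D$.

Write $m_j=\sqrt r\,u^\top\theta_j$, set $\mu=0$, and give the coefficients independent $\mathcal N(0,\sigma^2/(n\omega))$ priors. A selection rule contributes no parameter-dependent factor to the likelihood. The posterior covariance is therefore $(\sigma^2/n)(M+\omega I)^{-1}$, even under adaptive selection. Hence, for every $\omega>0$,
$$\rho_n\ge\min_{\mathcal X^*}A_\omega(\mathcal X^*),\qquad A_\omega\ge(1+\omega)^{-1}.\tag{S7}$$

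**Lemma S4.** *Let Assumption 1 hold and let $\omega=\omega_n\to0$. For large $n$, the following bounds hold for Lebesgue volume in $[0,1]^{n\times p}$.*

*(a) For each $\varepsilon\in(0,\gamma)$ there is $c>0$ with $\operatorname{vol}\{A_\omega\le(1-\gamma+\varepsilon)^{-1}\}\le q^{-cnp}$.*

*(b) For each $\beta<1$ there is $\varepsilon>0$ with $\operatorname{vol}\{A_\omega\le1+\varepsilon\}\le q^{-\beta np}$.*

*Proof of (a).* Divide the predictors into $b=\lceil8/\varepsilon\rceil$ nearly equal groups. For a group $J$ and $j\in J$, put
$$P^J=\Phi_{J^c}(\Phi_{J^c}^\top\Phi_{J^c}+\omega I)^{-1}\Phi_{J^c}^\top,\qquad\zeta_j=\sum_{i\ne i'}P^J_{ii'}\langle u(x_{ij}),u(x_{i'j})\rangle .$$
By Schur complementation, the $j$th diagonal block of $(M+\omega I)^{-1}$ dominates $\{\Phi_j^\top(I-P^J)\Phi_j+\omega I\}^{-1}$. The arithmetic–harmonic mean inequality gives
$$A_\omega^{-1}\le1+\omega-\frac1{np}\sum_J\sum_{j\in J}(\operatorname{tr}P^J+\zeta_j).$$
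On the event in (a),
$$\operatorname{tr}P^J\ge r|J^c|-\omega DA_\omega\ge(\gamma-\varepsilon/4-o(1))n .$$
Therefore some group satisfies $\sum_{j\in J}\zeta_j\le-\varepsilon n|J|/2$.

Now let the coordinates be independent and uniform. For uniform $X$ and any $v$,
$$\log\mathrm Ee^{\langle u(X),v\rangle}\le\min\{|v|,\ |v|^2e^{|v|}/(2r)\}\le2|v|^2/\log q.\tag{S8}$$
The last inequality follows by separating the cases $|v|\ge\frac12\log q$ and $|v|<\frac12\log q$.

Condition on the columns outside $J$. For a uniformly random subset $\mathcal I$ of the rows, $\zeta_j$ is the average over $\mathcal I$ of
$$4\sum_{i\in\mathcal I}\langle u(x_{ij}),v_i\rangle,\qquad v_i=\sum_{i'\notin\mathcal I}P^J_{ii'}u(x_{i'j}).$$
Since $\|P^J\|_{\rm op}\le1$, we have $\sum|v_i|^2\le n$. Jensen's inequality and (S8) give $\mathrm Ee^{-t\zeta_j}\le\exp(32t^2n/\log q)$.

The variables $\zeta_j$, $j\in J$, are conditionally independent. Taking $t=\varepsilon\log q/128$ bounds the probability for this group by $q^{-\varepsilon^2n|J|/512}$. Summing over the groups proves (a).

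*Proof of (b).* By a diagonal argument, it suffices to bound the volume of $\{A_\omega\le1+o(1)\}$ by $q^{-(1-3\eta-o(1))np}$ for each small fixed $\eta$. All estimates below are uniform on this set.

The eigenvalues $\lambda$ of $M$ satisfy $\sum(\lambda+\omega-1)^2/(\lambda+\omega)=o(n)$. By Cauchy–Schwarz,
$$\sum(\sqrt\lambda-1)^2\le\sum|\lambda-1|=o(n).$$
Thus $\|\Phi-O\|^2=o(n)$ for some $O$ with orthonormal columns.

Let $J$ consist of the first $\lceil\eta p\rceil$ predictors. Let $O'$ be the partial isometry in the polar decomposition of $\Phi_J$. Then $\|O'-\Phi_J\|\le\|O_J-\Phi_J\|=o(\sqrt n)$, and hence $\|O'^\top\Phi_{J^c}\|^2=o(n)$.

The matrix $\Gamma=O'(I\otimes B)O'^\top$ depends only on the columns in $J$. It satisfies
$$0\preceq\Gamma\preceq2I,\qquad\sum_{j\notin J}\|\Gamma U_j\|^2=o(np).\tag{S9}$$
Apart from $o(n)$ bad rows, corresponding rows of $O'$ and $\Phi_J$ differ by $o(1)$. By (S6), the good rows have $\Gamma_{ii}=\eta\gamma+o(1)$ and $\Gamma_{ii'}\ge-o(1)$.

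Give bad rows the weight one and good rows independent $\delta$-weights. For $j\notin J$, set
$$y_{ij}=\sum_{i'\ne i}\xi_{i'}\Gamma_{ii'}Bu(x_{i'j}).$$
By (S9), all but $o(np)$ of these entries satisfy $\mathrm E_\xi\langle u(x_{ij}),y_{ij}\rangle=-\eta\gamma+o(1)$. In good rows the centered summands are at least $-2$ for large $n$. By (S1), each such entry satisfies $\langle u(x_{ij}),y_{ij}\rangle\le-\eta\gamma/2$ with probability at least $\eta\gamma/26$.

Repeat the sampling $k$ times, where $(1-\eta\gamma/26)^k\le\eta$, and take $\delta=\eta/k$. Let $I_{ij}$ be the set of $x\in[0,1]$ with $\langle u(x),y_{ij}\rangle\le-\eta\gamma/2$ in at least one repetition. Every outcome of the weights has $\sum_i|y_{ij}|^2\le16n/\delta^2$. Chebyshev's inequality therefore gives
$$\sum_{i,\,j\notin J}\operatorname{vol}(I_{ij})=O(np/q).$$

Let $\mathcal E$ consist of the entries outside $J$ that lie in good, never sampled rows and have $x_{ij}\in I_{ij}$. Some outcome of the weights has $|\mathcal E|\ge(1-3\eta-o(1))np$.

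There are $2^{O(np)}$ choices of the weights and of $\mathcal E$. For a fixed choice, the sets $I_{ij}$ depend only on coordinates outside $\mathcal E$. Fubini's theorem and the arithmetic–geometric mean inequality bound the corresponding volume by $\{O(1)/q\}^{|\mathcal E|}$. Summing over the choices proves (b). ∎

*Proof of Theorem 2(i) and (ii).* The probability that some subsample belongs to a set of volume $v$ is at most
$$(N\sup f)^nv=q^{(\alpha+o(1))np}v.$$
The lower bounds follow from Lemma S4 and (S7).

For a simple random subsample, let $P$ project onto the orthogonal complement of $\mathbf1$ and of all feature columns outside block $j$. Its rank is at least $n-D$. The least squares covariance of $\hat\theta_j$ is $(\sigma^2/n)(\Phi_j^\top P\Phi_j)^{-1}$.

For a unit vector $\theta$, the vector $v=\sqrt n\,\Phi_j\theta$ has independent centered coordinates of variance one, bounded by $\sqrt r$. A convex 1-Lipschitz function of such a vector deviates from its median by more than $t$ with probability at most $4e^{-t^2/(16r)}$ (Talagrand, 1995).

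Apply this to $|Pv|$, whose conditional mean square is $\operatorname{rank}P$. Take a union bound over $j$ and over a $1/4$-net of at most $9^r$ unit vectors. Since $n/r\gg r+\log p$, we obtain $\Phi_j^\top P\Phi_j\succeq(1-\gamma-o_P(1))I$ simultaneously for all $j$. ∎

*Proof of Theorem 2(iii).* We may assume that $\alpha\le1$. Put $\gamma_n=D/n$ and let $\omega\downarrow0$ in (S7). It suffices to rule out, for each small $\varepsilon$ and all sufficiently small $\gamma$, a selected array with
$$\operatorname{tr}M^{-1}-D=\sum\frac{(\lambda-1)^2}{\lambda}\le\vartheta\gamma_nD,\qquad\vartheta=1-\alpha^2-6\varepsilon\ge0.\tag{S10}$$
Large eigenvalues are penalized less in (S10) than in $\Delta$. We absorb them into a target of low cost and then use Lemma S3.

Let $\nu_0$ be given by that lemma. Let $P$ be the spectral projection of $M$ for $[0,1+\varepsilon]$. By (S10),
$$\operatorname{tr}(P^\perp M)\le4\gamma_nD/\varepsilon^2.$$
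On the zero-sum subspaces we have $W=\sqrt{n/q}\,\Phi$. Thus $W=WP+WP^\perp$ verifies condition (a) of Lemma S3 when $\gamma$ is small.

For a symmetric matrix $C$, put $h(C)=(C-(1+2\varepsilon)I)_+$. This is the residual from projection onto a closed convex set, so $h$ is 1-Lipschitz in the Frobenius norm. Comparing eigenvalues gives
$$\|M-I-h(M)\|^2\le(1+2\varepsilon)\vartheta\gamma_nD.\tag{S11}$$

Let $\phi_i$ be the rows of $\Phi$, so that $|\phi_i|^2=\gamma_n$. Take independent $\delta$-weights with $\delta=\nu_0/4$, and put
$$\hat M=\sum_i\xi_i\phi_i\phi_i^\top,\qquad\Theta=\hat M-M.$$
Independence gives
$$\mathrm E_\xi\|\Theta-P\Theta P\|^2\le2\delta^{-1}\gamma_n\operatorname{tr}(P^\perp M)\le8\gamma_n^2D/(\delta\varepsilon^2),$$
$$\mathrm E_\xi\operatorname{tr}(P\Theta P)^4\le3\delta^{-2}\gamma_n^2\|PMP\|^2+n\delta^{-3}\gamma_n^4\le13\delta^{-3}\gamma_n^2D .$$

The matrix $M+P\Theta P$ is block diagonal with respect to $P$, and $PMP\preceq(1+\varepsilon)P$. Weyl's inequality and the bound $(x-\varepsilon)_+^2\le x^4/\varepsilon^2$ yield
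$$\|h(M+P\Theta P)-h(M)\|^2\le\varepsilon^{-2}\operatorname{tr}(P\Theta P)^4 .$$
Also, $\|h(\hat M)-h(M+P\Theta P)\|\le\|\Theta-P\Theta P\|$.

For each $z$ we can therefore choose weights, at most $3\delta n$ of them nonzero, such that
$$\|h(\hat M)-h(M)\|^2\le C_\varepsilon\gamma_n^2D,$$
where $C_\varepsilon$ depends only on $\varepsilon$.

Let $S=(n/q)\{I+h(\hat M)\}$, extended by zero outside the zero-sum subspaces. It is determined by the sampled rows, so its cost is at most $\nu_0$. By (S11), it satisfies condition (b) of Lemma S3. That lemma now gives
$$\vartheta+5\varepsilon=1-\alpha^2-\varepsilon\le\Big\{\sqrt{(1+2\varepsilon)\vartheta}+\sqrt{C_\varepsilon\gamma_n}\Big\}^2 .$$
This is false once $\gamma$ is sufficiently small in terms of $\varepsilon$. ∎

*Proof of Theorem 2(iv).* We use the determinant averaging behind volume sampling. We also use the fact, exploited by Marcus et al. (2015), that expected Gram determinants of independent rows depend only on second moments.

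The feature vector of a candidate for row $i$, including the intercept, has the form $(o_i,v)\in\mathbb R^d$, where $d=D+1$. The fixed part has dimension $d_0=1+sr$ and satisfies $\sum_io_io_i^\top=nI$. The free part is centered and isotropic.

There are $n^8$ candidates for each row. By Markov's inequality, with probability $1-O(1/n)$ the empirical second moment of $(1,v)$ lies between $(1-n^{-2})I$ and $(1+n^{-2})I$ for every row.

Choose one candidate uniformly and independently for each row, and let $F$ be the resulting information matrix. For positive semidefinite $C$,
$$\det(C+xx^\top)=\det C+x^\top\operatorname{adj}(C)x .$$
Thus the expectation of each principal minor of $F$ depends only on the second moments of the rows, and is monotone in each of them. By homogeneity, it is within a factor $(1\pm n^{-2})^d=1+o(1)$ of its value for standard Gaussian free parts.

In the Gaussian case, the Schur complement is a Wishart matrix, so
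$$\mathrm E\det F=n^{d_0}\frac{(n-d_0)!}{(n-d)!}.$$
Deleting a free coordinate multiplies this expression by $1/(n-d+1)$. Deleting a fixed coordinate multiplies it by $(n-d_0+1)/\{n(n-d+1)\}$. Therefore
$$\frac{\mathrm E\operatorname{tr}\operatorname{adj}F}{\mathrm E\det F}=(1+o(1))\frac{d-d_0(d_0-1)/n}{n-d+1}\longrightarrow\frac{\gamma(1-\beta^2\gamma)}{1-\gamma}.$$

Since $\operatorname{tr}\operatorname{adj}F\ge0$, some choice of candidates has nonsingular $F$ with $\operatorname{tr}F^{-1}$ at most this ratio. Least squares on that choice has risk at most $\sigma^2\operatorname{tr}F^{-1}$. Divide by $\sigma^2D/n$ and let $\beta\to\bar\alpha$. ∎

### S4 Proof of Theorem 3

Place an OA on the grid $\{0,1/q,\dots,(q-1)/q\}^p$. For each predictor, average the responses at each level. Interpolate these averages by a trigonometric polynomial of degree $(q-1)/2$, and remove its constant term.

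By orthogonality, the other components affect only the removed constant. The integrated variance is $\sigma^2(q-1)/n$. The part of $m_j$ above degree $(q-1)/2$ has supremum norm $O(e^{-\tau q/2})=O(n^{-1/2})$. The $L^2$ norm of its interpolant obeys the same bound. The squared bias is therefore $O(1/n)$ per component, and the total risk tends to $\sigma^2\gamma$.

For the lower bounds, use the prior leading to (S7), with trigonometric features and
$$\ell=\Big\lfloor\frac{\log n-\sqrt{\log n}}{2\tau}\Big\rfloor,\qquad\omega=\frac1{\log n}.$$
Since $2\ell+1\sim q$, Assumptions 1 and 2 continue to hold with the same $\gamma$ and $\alpha$.

Under this prior, the sum defining $\mathcal A$ is at most $\sigma^2e^{-\sqrt{\log n}}\log n$ times a $\chi^2_{2\ell}$ variable. Hence the probability that any component lies outside $\mathcal A$ decays faster than every power of $n$.

By convex projection, we may assume that each estimated component belongs to $\mathcal A$. The second moment of the loss is then polynomially bounded, so the exceptional event contributes $o(1)$ to the Bayes risk. It follows that
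$$R_n(\mathcal A)\ge(\sigma^2\gamma-o(1))\min_{\mathcal X^*}A_\omega(\mathcal X^*)-o(1).$$

The same inequality holds for arbitrary designs, and $A_\omega\ge(1+\omega)^{-1}$ proves the optimality of the OA. For subsamples, Lemma S4 and the union bound used for Theorem 2(i) and (ii) give the two remaining assertions. ∎
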